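# Where adaptive walks stall in Fisher's geometric model with many traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fisher's geometric model, $L$ mutations displace an $n$-dimensional phenotype $z$ by independent Gaussian vectors, and fitness decreases with $|z|$. Earlier work has counted the local maxima of the resulting genotypic landscape. Here we ask which of them are found by natural selection. We assume $(\ln L)^{20}\le n=o(L)$ and start an adaptive walk, with back mutations allowed, at a distance proportional to $n$ from the optimum. For a class of fixation rules that includes the random adaptive walk, we prove that adaptation stalls at $|z|^2=(1+o(1))\,n^2/(8\ln(L/n))$, although exponentially many maxima lie much closer to the optimum. The walk does not improve on this value within $n(L/n)^{o(1)}$ substitutions. It is the final value if $n=L^{o(1)}$, or if mutations that lower $|z|^2$ by less than a threshold $n(L/n)^{-o(1)}$ cannot fix. We also prove that the random adaptive walk ends on a maximum that is fitter than all but a fraction $\exp(-cn/\ln(L/n))$ of all maxima, with an explicit $c>0$.

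## 1. Introduction

Local maxima of a fitness landscape matter because they can trap an evolving population [1]. Their number is therefore a standard measure of ruggedness. However, some large empirical landscapes have many peaks and nevertheless lead most adaptive walks to the highest ones [2]. This has shifted attention from the number of peaks to the fitness and the rank of the peak that is actually reached [3].

Fisher's geometric model (FGM) is a natural setting for this question. It combines additive mutational effects on $n$ traits with selection towards a single optimal phenotype [4, 5]. Hwang, Park and Krug computed the mean number of maxima for genotypes of length $L$ [6]. Park, Hwang and Krug then obtained the higher moments at fixed $n$ and the limit distribution for $n=1$ [7]. They also related FGM to the antiferromagnetic Hopfield model [8] and expanded the growth rate of the mean for small $\alpha=n/L$. These results describe the set of all maxima, and leave open where a population ends up.

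The classical theories of adaptive walks do not settle this. In Orr's treatment of FGM every mutation is drawn afresh, so there are no local maxima and the phenotype converges to the optimum [9, 10]. In the House-of-Cards model the fitness values are independent, and the random adaptive walk ends at a height comparable to that of a typical peak [11, 12]. In FGM with a finite genome, the same $L$ vectors are available at every step, and every substitution can be undone.

In the language of spin glasses, we are asking for the final energy of a zero-temperature quench with single spin flips. For the Sherrington–Kirkpatrick model this energy is, as far as we know, available only from simulations [13, 14]. The energy scale $\alpha/\ln(1/\alpha)$ that appears below is visible in the small-$\alpha$ saddle point of [7]. It also occurs in the symmetric binary perceptron, in an obstruction for stable algorithms [15] and in local entropy thresholds [16]. None of these results locates the endpoint of a dynamics.

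Here we determine the level at which adaptive walks stall when $(\ln L)^{20}\le n=o(L)$ and the wild type obeys Fisher's scaling. We show that this level is final when $n=L^{o(1)}$, and also when very small gains cannot fix. Throughout the range of $n$, the random adaptive walk ends among an exponentially small top fraction of the peaks.

The main difficulty comes from back mutations. The walk may encounter many more than $n$ beneficial mutations, which is too many for a union bound over their combinations. We show instead that a genotype near the stalling level is rigidly tied to the genotypes at which its most recent mutations were first seen to be beneficial. This property reproduces itself from one step to the next without loss.

The model and the results are stated in section 2. Section 3 treats the approach to the stalling level, and sections 4 and 5 show that the walk remains there. The rank of the final peak is estimated in section 6, and section 7 contains a summary. Several estimates are derived in the appendices.

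## 2. Adaptive walks in Fisher's geometric model

### 2.1. The model

A genotype is the set $S\subseteq\{1,\dots,L\}$ of its mutated sites. Its phenotype is
$$z(S)=Q+\sum_{j\in S}\xi_j\in\mathbb R^n, \tag{1}$$
where the $\xi_j$ are independent with the standard Gaussian law $\gamma$. Fitness is a strictly decreasing function of $|z|^2$, which we call the *load*. The *gain* $\Delta$ of flipping a site is the resulting decrease of the load. A flip is beneficial if $\Delta>0$, and a genotype without beneficial flips is a local maximum.

Throughout we let $L\to\infty$ with
$$n\ge(\ln L)^{20},\qquad h\equiv\ln(L/n)\to\infty,\qquad |Q|=\frac{n}{2x_0}, \tag{2}$$
where $x_0>0$ is fixed. The last condition is Fisher's scaling [4, 6]. The ratio $L/n$ may diverge arbitrarily slowly.

The walk starts from the wild type $S_0=\emptyset$. In each *trial* a site is chosen uniformly at random and is flipped with probability $\kappa(\Delta)$. The function $\kappa$ is nondecreasing, may depend on $L$, and satisfies
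$$\kappa(0)=0,\qquad \kappa_0\equiv\kappa(n/h^2)\ge h^{-3}. \tag{3}$$
The random adaptive walk [11] has $\kappa(\Delta)=1$ for all $\Delta>0$. For the fitness function $e^{-\lambda|z|^2}$, the usual fixation probability $1-e^{-2\lambda\Delta}$ of a beneficial mutation satisfies (3) whenever $\lambda n\ge1/h$.

A successful trial is a *substitution*. We write $S_t$ for the genotype after $t$ substitutions and $z_t=z(S_t)$. The load decreases strictly, so the walk ends at a genotype $S_\infty$, and we put $S_t=S_\infty$ from then on. In both examples $S_\infty$ is a local maximum.

### 2.2. Results

A statement holds with high probability (w.h.p.) if its probability, over the landscape and the walk, tends to one.

**Theorem 1.** *Assume (2) and (3).*

*(a) For every deterministic $T\le ne^{o(h)}$, w.h.p.*
$$|z_t|^2=(1+o(1))\,\frac{n^2}{8\ln(L/n)} \tag{4}$$
*uniformly in $nh^6\le t\le T$.*

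*(b) W.h.p. (4) also holds for $t=\infty$, provided that either (i) $n=L^{o(1)}$, or (ii) $\kappa(\theta)=0$ for some $\theta\ge ne^{-o(h)}$.*

Let $R$ be the fraction of all local maxima that are at least as fit as $S_\infty$.

**Theorem 2.** *Assume (2) and (3). The following hold w.h.p.*

*(a) All but a fraction $o(1)$ of the maxima have load $(1+o(1))n^2/(8h)$, but $2^{(1-o(1))L}$ maxima have load at most $n^2/(4h^2)$.*

*(b) If $\kappa_0\to1$, as for the random adaptive walk, then*
$$R\le\exp\Big[-\big(2\ln2-1-o(1)\big)\frac{n}{4h}\Big]. \tag{5}$$

*(c) Under either condition of Theorem 1(b), $R\ge e^{-o(n)}$.*

### 2.3. Scales and regularity of the landscape

We use the scales
$$k=\Big\lfloor\frac n{8h}\Big\rfloor,\qquad \rho=\sqrt{nk},\qquad x=\frac{n}{2\rho}=\frac{\rho}{2k}. \tag{6}$$
Thus $\rho^2\sim n^2/(8h)$, $x^2\sim2h$ and $x^2\ge 2h$. Let $\phi$ and $\bar\Phi$ be the density and the upper tail of a standard normal variable. Put $\hat z=z/|z|$ and $X=X(z)=n/(2|z|)$. The gain from adding $\xi$ to $z$ is
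$$\Delta=\frac nX\Big(G-X\frac{|\xi|^2}{n}\Big),\qquad G=-\xi\cdot\hat z. \tag{7}$$

The heuristic meaning of $\rho$ is as follows. Let $b$ be a small multiple of $k$. In a fixed direction, the best $b$ mutations each advance by about $x$, and their sum has squared length about $bn$. Together they change the load by $b(n-2x|z|)$, which is positive for $|z|<\rho$. This is not a proof, because the direction $\hat z_t$ depends on the mutations.

Let $\Omega=\{\xi:\,||\xi|^2-n|\le n^{2/3}\}$. Appendix A shows that w.h.p. the landscape has four properties.

* **(R1)** Every $\xi_j$ lies in $\Omega$.
* **(R2)** If $c\in\mathbb R^L$ has at most $b\le L$ nonzero entries, then $|\sum_jc_j\xi_j|$ equals $\sqrt n\,|c|$ up to a relative error of at most $3\sqrt{(b/n)\ln(eL/b)}$. For $b\le\delta k$, with any fixed $\delta>0$, this error is eventually at most $2\sqrt\delta$.
* **(R3)** If $|S\triangle S'|\le4k$, then $|z(S)-z(S')|^2\ge e^{-3}n\,|S\triangle S'|$.
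* **(R4)** Every genotype with $L\bar\Phi(X)\le nh^{11}$ has at most $n^2$ beneficial flips.

We also use Gaussian concentration [17]: a $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $u$ with probability at most $e^{-u^2/2\sigma^2}$. All $o(\cdot)$ terms below are bounded by deterministic sequences, and $L$ is always taken sufficiently large.

## 3. Approach to the stalling level

Call a trial *fresh* if its site has not been chosen before. A fresh trial draws a new Gaussian vector, as in Orr's model [9], and the other trials can only lower the load. This gives the following estimate, which is derived in Appendix B.

**Lemma 1.** *There is a constant $C$ such that w.h.p., for all $f\le L$, we have $\bar\Phi(X)\le Cnh^3/f$ after $f$ fresh trials. Moreover, w.h.p.*
$$L\bar\Phi\big(X(z_\infty)\big)\le(1+o(1))\frac{n}{4h\kappa_0}. \tag{8}$$

The first $\ell_0=\lceil L/h^7\rceil$ trials form the *early phase*, and $t_0$ denotes the number of substitutions in it. Given the past, an early trial fails to be fresh with probability at most $h^{-7}$. Since $\sum_{\ell\ge1}2^\ell h^{-7\ell/2}\to0$, w.h.p. at least half of the first $\ell$ trials are fresh for every $\ell\le\ell_0$. Hence w.h.p., before each trial $\ell\le\ell_0$,
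$$\bar\Phi(X)\le p_\ell\equiv\min\{1,\,4Cnh^3/\ell\},\qquad \sum_{\ell\le\ell_0}p_\ell=O(nh^4). \tag{9}$$
Taking $\ell=\ell_0$ gives
$$L\bar\Phi\big(X(z_t)\big)=O(nh^{10}),\qquad |z_t|\le(1+o(1))\rho\qquad\text{for all }t\ge t_0. \tag{10}$$
It remains to prove the matching lower bound.

## 4. Confinement at the stalling level

### 4.1. Discovery of sites

From now on sites with $\xi_j\notin\Omega$ are forbidden to flip, which changes nothing on (R1). The beneficial displacements at $z$ form the set
$$\mathcal B(z)=\{\xi\in\Omega:\ |z+\xi|<|z|\}.$$
Let trial $\ell$ succeed if $U_\ell<\kappa(\Delta)$, where the $U_\ell$ are independent and uniform on $[0,1]$. We reveal the vectors $\xi_j$ only when they are needed.

* At an early trial of an undiscovered site $j$, we test whether $\xi_j$ lies in the subset of $\mathcal B(z)$ for which the trial succeeds.
* At the end of the early phase, and after each later substitution, we test all undiscovered sites in turn for $\xi_j\in\mathcal B(z)$.

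After a positive test the site is *discovered* and $\xi_j$ is revealed. The walk is determined by these outcomes, the chosen sites and the $U_\ell$. The region tested after the early phase is
$$E_t=\bigcup_{t_0\le s\le t}\mathcal B(z_s).$$
We set $T_\mu=\inf\{t\ge t_0:\gamma(E_t)>\mu\}$, which may be infinite.

**Proposition 1.** *Let $\mu=e^{-(1+o(1))h}$ be deterministic. W.h.p. $|z_t|=(1+o(1))\rho$ uniformly in $t_0\le t\le T_\mu$, and any two distinct genotypes $S_s,S_t$ in this range satisfy $|z_s-z_t|^2\ge e^{-3}n$.*

The proposition places no bound on the number of substitutions. In the rest of this section we consider only sites discovered before the walk arrives at $S_{T_\mu}$, or all discovered sites if $T_\mu=\infty$.

Write $i\preceq j$ if $i$ is discovered no later than $j$. The *home* $H_j$ of $j$ is the genotype at which $j$ is discovered. It consists of sites discovered before $j$. Put
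$$\zeta_j=z(H_j),\qquad d_j=\min\{x,X(\zeta_j)\}\,\hat\zeta_j,\qquad g_j=\xi_j+d_j. \tag{11}$$
Thus $g_j$ is the mutation vector with its selective bias removed. For a constant $M$, let $\mathcal U_i^M$ be the set of linear combinations of at most $Mk$ of the vectors $\xi_j,\zeta_j$ with $j\preceq i$. The next lemma is proved in Appendix C.

**Lemma 2.** *For every fixed $M$ and every deterministic sequence $\epsilon_L\to0$, the following hold w.h.p.*

*(a) At most $nh^5$ sites are discovered in the early phase, and only $o(k)$ early trials choose a site that is already discovered.*

*(b) Uniformly over discovered sites $i$, unit vectors $u\in\mathcal U_i^M$ and sets $B$ of at most $Mk$ sites $j\succeq i$,*
$$\sum_{j\in B}|\xi_j\cdot u|\le x|B|+o(\rho). \tag{12}$$

*(c) If in addition $|\zeta_j|\ge(1-\epsilon_L)\rho$ for all $j\in B$, then, with the same uniformity,*
$$\sum_{j\in B}|g_j\cdot u|=o(\rho). \tag{13}$$

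It follows that the $g_j$ are almost orthogonal. If $c_j,c_j'\in[-1,1]$ are supported on at most $Mk$ sites covered by (c), then
$$\Big(\sum_jc_jg_j\Big)\cdot\Big(\sum_jc'_jg_j\Big)=n\sum_jc_jc'_j+o(\rho^2). \tag{14}$$
By polarisation it suffices to check this for $c=c'$. Split the support, in order of discovery, into $O(M/\delta)$ groups of at most $\delta k$ sites. Within a group the $d_j$ have total length at most $\delta\rho/2$. By (R2), the group's sum therefore has squared length $n\sum c_j^2+O(\delta^{3/2}\rho^2)$. The sum over all earlier groups has length $O_M(\rho)$, so its product with the group's sum is $o(\rho^2)$ by (13), used with $2M$. The total error is $O(M\sqrt\delta\rho^2)+o(\rho^2)$, and $\delta$ is arbitrary.

### 4.2. Proof of Proposition 1

Given the estimates above, the argument is deterministic. List the sites of a visited genotype $S$ from newest to oldest in order of discovery, $j_1\succ j_2\succ\cdots$, and put $S^l=S\setminus\{j_1,\dots,j_l\}$. Call an index $l\le k$, and also the site $j_l$, *good for $S$* if
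$$|S^l\triangle H_{j_l}|\le k/1000.$$
Call $S$ *anchored* if $|S|<k$, or if at most $k/1000$ of the indices $l\le k$ are not good.

We prove by induction that all visited genotypes are anchored. By Lemma 2(a), an early genotype differs in only $o(k)$ places from the set of sites discovered so far. For such an $S$, both $S^l$ and $H_{j_l}$ are within distance $o(k)$ of $\{j:j\prec j_l\}$. Hence $S_0,\dots,S_{t_0}$ are anchored.

Now let $t_0\le t\le T_\mu$ be finite, and suppose that $S_0,\dots,S_{t-1}$ are anchored. In Steps 1–3, $S$ is any of $S_0,\dots,S_t$ with $|z(S)|\le2\rho$. Because $|Q|/\rho\to\infty$, (R2) implies that $|S|/k\to\infty$ uniformly over such $S$.

*Step 1: the older part of $S$ has a short description.* We claim that for every fixed positive integer $C$,
$$z(S^l)\in\mathcal U_{j_l}^{7C}\qquad(1\le l\le Ck). \tag{15}$$
Let $A_0$ be one of $S_0,\dots,S_{t-1}$ within distance one of $S$. Given $A_{q-1}$, choose a good site $i_q$ of $A_{q-1}$ with index in $[k/2,k]$, and put $A_q=H_{i_q}$. This genotype was visited earlier, so it is anchored, and $|A_q\triangle A_{q-1}|\le1.001k$. Continue up to $q=3C$, and write $i=i_{3C}$.

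We have $i_1\succ i_2\succ\cdots$. By goodness, the number of sites $j\succeq i$ in $A_{q-1}$ exceeds the corresponding number in $A_q$ by at least $0.499k$. So $S$ contains at least $Ck$ such sites, which means that $j_{Ck}\succeq i$. For $l\le Ck$, the sets $S^l$ and $H_i$ therefore consist of sites discovered before $j_l$. They differ in at most $6Ck$ places. Since $z(H_i)=\zeta_i$, this proves (15).

*Step 2: the lower bound.* Fix a small $\delta>0$ and an integer $C\ge2\delta^{-1/2}$. Put $b=\lfloor\delta k\rfloor$ and $r_l=|z(S^l)|/\rho$. By (R2), $r_l=O_C(1)$ for $l\le Ck$. The genotype $S^{l-b}$ arises from $S^l$ by adding $b$ sites $j\succeq j_l$. By (15), (12) and (R2),
$$r_{l-b}^2\ge r_l^2+\delta\,(1-r_l-5\sqrt\delta)\qquad(b\le l\le Ck).$$
While $r_l\le1-6\sqrt\delta$, each iteration increases $r^2$ by at least $\delta^{3/2}$. The right side is increasing in $r_l\ge\delta/2$, so once $r$ exceeds $1-6\sqrt\delta$ it stays above this value. Iterating from the largest multiple of $b$ below $Ck$ gives $r_0\ge1-6\sqrt\delta$.

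Since $\delta$ is arbitrary, there is a deterministic sequence $\epsilon_L\to0$ such that
$$|z_s|\ge(1-\epsilon_L)\rho\qquad(s\le t). \tag{16}$$
This sequence does not depend on $t$, and Lemma 2(c) was not used to obtain it. We use Lemma 2(c) with this sequence. Then (13) and (14) cover every site whose home is among $S_0,\dots,S_t$.

*Step 3: the case of near equality.* Suppose that $|z(S)|\le(1+o(1))\rho$. Abbreviate $g_{j_l},d_{j_l},\zeta_{j_l}$ by $g_l,d_l,\zeta_l$, and define
$$a_l=\Big(1-\frac1{2k}\Big)^l,\qquad w_l=\sum_{l<i\le Ck}a_{i-1}g_i.$$
By (14), $|w_l|^2=(a_l^2-e^{-C}+o(1))\rho^2$. We take the product of $w_0$ with
$$z(S)=z(S^{Ck})+\sum_{l\le Ck}g_l-\sum_{l\le Ck}d_l.$$
The first term contributes $o(\rho^2)$ by (15) and (13). The second contributes $2(1-e^{-C/2})\rho^2+o(\rho^2)$ by (14). In the third, (13) with $u=\hat\zeta_l$ gives $(w_0-w_l)\cdot d_l=o(x\rho)$. Since $\sum_{l\le Ck}x\rho a_l=(1-e^{-C/2}+o(1))\rho^2$, we obtain
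$$w_0\cdot z(S)=(1-e^{-C/2})\rho^2+\sum_{l\le Ck}\big(x\rho a_l-w_l\cdot d_l\big)+o(\rho^2). \tag{17}$$
As $|d_l|\le x$, the negative terms of the sum add up to $o(\rho^2)$.

These estimates hold for every fixed $C$. We now let $C\to\infty$ so slowly that they remain valid, together with (14) for $M=2C$. The left side of (17) is at most $|w_0||z(S)|\le(1+o(1))\rho^2$. Hence
$$z(S)=w_0+o(\rho), \tag{18}$$
and $x\rho a_l-w_l\cdot d_l=o(x\rho)$ for all but $o(k)$ of the indices $l\le k$. Call the indices with this property *regular*.

Put $v_l=w_l/a_l$. For $l\le k$, both $v_l$ and $2kd_l$ have length at most $(1+o(1))\rho$. For regular $l$ their product is $(1-o(1))\rho^2$, so that $2kd_l=v_l+o(\rho)$ and $|d_l|=(1-o(1))x$. By (11) and (16), this forces $|\zeta_l|=(1+o(1))\rho$ and $\zeta_l=v_l+o(\rho)$. Finally,
$$v_{l-1}-v_l=g_l-\frac{v_l}{2k},\qquad z(S^{l-1})-z(S^l)=g_l-d_l.$$
Summing these relations and using (18) gives $z(S^l)=v_l+o(\rho)$ for all $l\le k$. Thus
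$$\zeta_l=z(S^l)+o(\rho),\qquad|\zeta_l|=(1+o(1))\rho\qquad\text{for regular }l. \tag{19}$$

*Step 4: close phenotypes have close genotypes.* Let $A,A'$ be anchored genotypes among $S_0,\dots,S_t$ whose phenotypes have length at most $(1+o(1))\rho$. We claim that
$$|z(A)-z(A')|\le\rho/10\quad\Longrightarrow\quad|A\triangle A'|\le2.002\,k. \tag{20}$$
By (18) and (14), the coefficient vectors of $w_0(A)$ and $w_0(A')$ have squared distance at most $(0.01+o(1))k$. Consider a site that is among the newest $k/2$ of $A$ but not among the newest $k$ of $A'$. It contributes at least $(e^{-1/4}-e^{-1/2})^2-o(1)>1/35$ to this squared distance. There are therefore at most $0.36k$ such sites.

Both genotypes are anchored, so one of the remaining sites $j$ among the newest $k/2$ of $A$ is good for both. Then $A$ and $A'$ are each within distance $1.001k$ of $H_j$, which proves (20).

*Step 5: $S_t$ is anchored.* Let $t>t_0$, $S=S_t$ and $S'=S_{t-1}$. By (10), Step 3 applies to both. Let $l$ be regular for $S$. Since $S'$ is anchored, there is an index $l'$ that is good and regular for $S'$ with $|l-l'|\le k/1000+o(k)$. Let $H'$ be the home of the site of $S'$ with index $l'$.

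The genotypes $S$ and $S'$ differ in at most one site, so $|S^l\triangle H'|\le0.0021k$. By (R2), $|z(S^l)-z(H')|\le0.06\rho$. By (19), we may apply (20) to $H_{j_l}$ and $H'$, both of which were visited before time $t$. This gives $|H_{j_l}\triangle S^l|\le3k$. Now (R3) and (19) improve the bound to
$$|H_{j_l}\triangle S^l|\le e^3\,|\zeta_l-z(S^l)|^2/n=o(k).$$
Every regular index is thus good, and $S_t$ is anchored.

The errors do not accumulate with $t$. The induction hypothesis involves only the constant $1/1000$. Step 3 is used with just two tolerances, that of (10) and the one that results from it in (19).

The first assertion of Proposition 1 now follows from (10) and (16). The second follows from (20) and (R3). ∎

## 5. Size of the tested region

To prove Theorem 1 we have to show that $\gamma(E_t)$ stays small. Note that w.h.p. $t_0\le nh^6$, by Lemma 2(a).

### 5.1. Walks of limited length

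Divide the times from $t_0$ to $T$ into blocks of length $b=\lfloor k/h\rfloor$. There are at most $e^{o(h)}$ blocks. Within a block, (R2) gives $|z_t-z_{t'}|^2\le2n|t-t'|$. For the block that starts at time $s$, consider
$$Y(\xi)=\max_{s\le t\le s+b}\xi\cdot(z_s-z_t)$$
under $\gamma$, with the walk held fixed.

The Sudakov–Fernique inequality [17] says that the expected maximum of a centred Gaussian process increases with the variances of its increments. Comparison with Brownian motion bounds the mean of $Y$ by $\sqrt{2nb}\le n/(2h)$. The Lipschitz constant of $Y$ obeys the same bound. Hence $\gamma(Y>nh^{-1/4})\le e^{-h^{3/2}}$.

If $Y\le nh^{-1/4}$ and $\xi\in\mathcal B(z_t)$ for some $t$ in the block, then $-\xi\cdot z_s\ge(1-o(1))n/2$. By (10), this half-space has measure at most $e^{-(1-o(1))h}$. Summing over the blocks, we find that w.h.p. $\gamma(E_T)\le\mu$ for some deterministic $\mu=e^{-(1+o(1))h}$. Proposition 1 now gives Theorem 1(a).

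Under condition (ii) of part (b), the whole walk has at most $|Q|^2/\theta\le ne^{o(h)}$ substitutions. So this case follows from part (a).

### 5.2. The entire walk for $n=L^{o(1)}$

Put $\theta=n^{-7}$ and $\mu=n^{14}/L$. Since $\ln n=o(h)$, we have $\mu=e^{-(1+o(1))h}$. If $\kappa(\theta)=0$, then condition (ii) holds, so we may assume $\kappa(\theta)>0$.

Let $\mathcal G$ be the event that (R4), (10) and the conclusions of Proposition 1 hold. It suffices to show that
$$P\equiv\mathbb P(\mathcal G,\ T_\mu<\infty)\to0.$$
The *first gain* of a vector $\xi\in E_\infty$ is its gain at the first time $s\ge t_0$ with $\xi\in\mathcal B(z_s)$. We show that first gains are rarely tiny. A large tested region would then force the walk to lose more load than it has.

*First gains are rarely tiny.* Suppose that $\mathcal G$ holds and $T_\mu<\infty$. Divide $[t_0,T_\mu]$ into at most $n^2$ intervals, in each of which the load varies by at most one. In the coordinate $\omega=-2\xi/|\xi|^2$, the gain at $z$ equals $|\xi|^2(\omega\cdot z-1)$. For $s$ in a given interval, define
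$$K_s=\{\omega:\ \omega\cdot z_s>1,\ \ \omega\cdot z_{s'}\le1\text{ for all earlier }s'\text{ in the interval}\}.$$
These sets are convex, and those of one interval are disjoint. Let $K'_s$ be the part of $K_s$ where $\xi\in\Omega$ and $\omega\cdot z_s\le1+\theta$. Every $\xi\in E_{T_\mu}$ with first gain at most $\theta$ corresponds to a point of some $K'_s$.

Let $p=z_s/(|z_s|^2-1)$, so that $p\cdot z_s\ge1+n^{-2}$. For earlier $s'$ in the interval, Proposition 1 gives $|z_s-z_{s'}|^2\ge3$. Therefore
$$p\cdot z_{s'}=\frac{|z_s|^2+|z_{s'}|^2-|z_s-z_{s'}|^2}{2(|z_s|^2-1)}\le1.$$
It follows that the map $\omega\mapsto(1-\lambda)\omega+\lambda p$ sends $K_s$ into itself for $0\le\lambda\le1$. Take $\lambda=in^{-5}$ with integers $0\le i<n^3$. The resulting images of $K'_s$ are disjoint, because $\omega\cdot z_s$ ranges over disjoint intervals on them.

Under $\gamma$, the density of $\omega$ is proportional to $|\omega|^{-2n}e^{-2/|\omega|^2}$. On $K'_s$ we have $|p|\le|\omega|\sim2/\sqrt n$, so each map changes $|\omega|$ by a relative amount of at most $2n^{-2}$. The density and the volume element both change by factors $1+O(1/n)$. Hence $K'_s$ has at most $2n^{-3}$ times the measure of $K_s$.

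Summing over $s$ and over the intervals, the vectors of $E_{T_\mu}$ with first gain at most $\theta$ have measure at most $2n^{-1}[\gamma(E_{T_\mu})+\gamma(\Omega^c)]$. We have $\gamma(\Omega^c)\le\mu<\gamma(E_{T_\mu})$. So the set $E^+$ of vectors with first gain above $\theta$ satisfies
$$\gamma(E^+)\ge\mu/2\qquad\text{on }\mathcal G\cap\{T_\mu<\infty\}. \tag{21}$$

*Adding one site.* Run the walk with $L+1$ sites and the same $n$, $Q$ and $\kappa$. Let $N$ count the pairs $(S,j)$ such that $S$ is visited, has load at most $n^2$, has at most $n^2+1$ permitted beneficial flips, and the flip of $j$ is permitted and has gain above $\theta$.

Since $\kappa$ is nondecreasing and $\kappa(\theta)>0$, the next substitution from such an $S$ has gain above $\theta$ with probability at least $1/(n^2+1)$. This can happen at most $n^2/\theta$ times. Therefore
$$\mathbb EN\le(n^2+1)^2\,n^2/\theta=O(n^{13}).$$

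Now fix $j$ and delete all trials of site $j$. What remains is a walk with $L$ sites, independent of $\xi_j$ and of the positions of the deleted trials. With probability at least $1/2$, no deleted trial falls in its early phase. In that case the two walks agree up to the first time $s\ge t_0$ with $\xi_j\in\mathcal B(z_s)$. If moreover the reduced walk satisfies $\mathcal G\cap\{T_\mu<\infty\}$ and $\xi_j\in E^+$, then the pair $(S_s,j)$ is counted by $N$. By (21),
$$\mathbb EN\ge L\cdot\frac12\cdot\frac\mu2\cdot P=\frac{n^{14}}4P.$$
Thus $P=O(1/n)$, which completes the proof of Theorem 1. ∎

## 6. Rank of the final peak

Let $\mathcal N$ be the number of local maxima, and let $\mathcal N(y)$ be the number of those with $X\ge y$. Define $y_0$ by $L\bar\Phi(y_0)=n/(2h)$, so that $y_0\sim x$. The following count is derived in Appendix D.

**Proposition 2.** *There is a random variable $\Lambda_0$, equal to $L\ln2-nh/2+O(n)$ w.h.p., such that for every deterministic $y\in[y_0,h]$, w.h.p.*
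$$\ln\mathcal N(y)=\Lambda(y)+o(n/h),\qquad\Lambda(y)\equiv\Lambda_0-n\ln y-L\bar\Phi(y). \tag{22}$$
*For fixed $\epsilon\in(0,1)$, w.h.p. at most $2^Le^{-nh^2}$ maxima have $|z|>(1+\epsilon)\rho$, and at most $\exp(\Lambda_0-n\ln x+\epsilon n)$ genotypes have $|z|\le(1+\epsilon)\rho$.*

*Proof of Theorem 2.* Since $\mathcal N\ge\mathcal N(y_0)$, the proposition gives $\ln\mathcal N=\Lambda_0-n\ln x+o(n)$. It also shows that the maxima with $|z|>(1+\epsilon)\rho$ form a vanishing fraction. By (22), those with $|z|\le(1-\epsilon)\rho$ form a fraction $(1-\epsilon)^ne^{o(n)}$. Together with (22) for $y=h$, this proves (a). Together with Theorem 1(b), it proves (c).

For (b), fix a small $\epsilon>0$ and define $y_1$ by $L\bar\Phi(y_1)=(1+\epsilon)n/(4h)$. By (8), w.h.p. $X(z_\infty)\ge y_1$, and then $R\le\mathcal N(y_1)/\mathcal N(y_0)$. From $\phi(y)/\bar\Phi(y)\sim y$ we get
$$\ln\frac{y_1}{y_0}=\frac{1+o(1)}{2h}\,\ln\frac2{1+\epsilon}.$$
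Consequently
$$\Lambda(y_0)-\Lambda(y_1)=\frac n{2h}\Big[\ln\frac2{1+\epsilon}-\frac{1-\epsilon}2+o(1)\Big].$$
Letting $\epsilon\to0$ gives (5). ∎

## 7. Summary and discussion

We have studied adaptive walks in FGM under Fisher's scaling, for $(\ln L)^{20}\le n=o(L)$. The load falls to $n^2/(8\ln(L/n))$ and stays there, for the durations stated in Theorem 1. Orr's cost of complexity concerns the speed of adaptation [10]. With a finite genome there is also a cost in the extent of adaptation, which grows almost quadratically with the number of traits and decreases only logarithmically with the number of sites.

To leading order, this load equals that of a typical maximum. The second-order difference is nevertheless large enough to place the endpoint of the random adaptive walk in an exponentially small top fraction of the peaks. At the same time, whenever Theorem 1(b) applies, exponentially many peaks have a load that is negligible compared with the one attained. A landscape can thus be highly navigable when judged by the rank of the peak reached, and poorly navigable when judged by its load. This distinction is relevant to the choice of navigability measures for data [2, 3].

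Several questions remain open. When $n$ is a positive power of $L$ and arbitrarily small gains can fix, we have not excluded further progress after more than $n(L/n)^{o(1)}$ substitutions. The bound (5) uses only the first trial of each site, and we do not expect it to be sharp. The exponent 20 in (2) has not been optimised. Finally, the proofs do not cover fixed $n$, fixed $\alpha>0$, or wild types at a distance of order $L$, where the mean number of maxima has the phase transitions found in [6].

## Appendix A. Derivation of (R1)–(R4)

The chi-square tail bound gives $\gamma(\Omega^c)\le2e^{-n^{1/3}/8}\le L^{-10}$, which implies (R1).

Property (R2) is the restricted isometry property [18]. For an $n\times b$ standard Gaussian matrix $\Gamma$, with probability at least $1-2e^{-u^2/2}$ all unit vectors $c$ satisfy $||\Gamma c|-\sqrt n|\le\sqrt b+u$ [19]. Take $u=2\sqrt{b\ln(eL/b)}$, and sum over the at most $(eL/b)^b$ supports and over $b$. For $b=\lceil\delta k\rceil$ we have $b\ln(eL/b)\sim\delta n/8$.

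For (R3), there are at most $e^{(1/2+o(1))n}$ signed sets of size at most $4k$. Each violates the bound with probability $\mathbb P(\chi_n^2\le e^{-3}n)\le e^{-n}$.

For (R4), let $L\bar\Phi(y)=nh^{11}$ and take a $(1/n)$-net of the unit sphere with at most $(3n)^n$ points. Suppose that (R1) holds and $X\ge y$. A beneficial flip of $j$ then requires $|\xi_j\cdot v|\ge y-1/h$, where $v$ is the net point nearest to $\hat z$. For fixed $v$, the number of such $j$ is binomial with mean $O(nh^{11})=o(n^2)$. It exceeds $n^2$ with probability at most $2^{-n^2}$, which suffices for a union bound.

## Appendix B. Proof of Lemma 1

Condition on the sequence of chosen sites. At a fresh trial, the variable $G$ in (7) is standard normal and independent of the past. Put $\delta=1/h$, and consider the levels $y=x_0+i\delta\le2x$.

Suppose that (R1) holds and $X\in[y,y+\delta)$. Then (7) gives $\Delta\ge(n/X)(G-y-2\delta)$. If $G\ge y+3\delta$, this is at least $n/h^2$, so the trial succeeds when $U_\ell<\kappa_0$. A success changes $X$ to
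$$X(1-\Delta/|z|^2)^{-1/2}\ge X+2X^3\Delta/n^2.$$
Until $X$ reaches $y+\delta$, each fresh trial therefore increases it by at least
$$\frac{2y^2}{n}\,(G-y-3\delta)_+\,\mathbf 1\{U_\ell<\kappa_0\}.$$
These variables are independent and identically distributed. Their mean is $m_y=2y^2\kappa_0\psi(y+3\delta)/n$, where $\psi(y)=\mathbb E(G-y)_+$, and their second moment is $O(y^2m_y/n)$.

By Chebyshev's inequality, the sum of $\lceil(1+\delta)\delta/m_y\rceil$ of them is less than $\delta$ with probability $O(h^4/n)$. There are $O(h^{3/2})$ levels, and $\psi(y+3\delta)\sim\psi(y)$ uniformly. So w.h.p. every $y\in[x_0,2x]$ is reached within
$$F(y)=(1+o(1))\,\frac n{2\kappa_0}\int_{x_0}^{y+\delta}\frac{du}{u^2\psi(u)}$$
fresh trials, provided that $F(y)\le L$.

Since $u^2\psi(u)\sim\phi(u)$ as $u\to\infty$, we have $F(y)\le Cn/(\kappa_0\bar\Phi(y))$ for all these $y$. With (3), this is the first assertion. For $y\sim x$ we have more precisely $F(y)\sim n/(4h\kappa_0\bar\Phi(y))$. All $L$ sites are eventually chosen, and (8) follows. ∎

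## Appendix C. Proof of Lemma 2

### C.1. Adaptive tests

Suppose that each test of a site $j$ uses a set $A\subseteq\Omega$ and a subset $A'\subseteq A$, both determined by earlier outcomes. The site is discovered if $\xi_j\in A$, and it is then *marked* if $\xi_j\in A'$.

**Lemma 3.** *Suppose that in every run the union of the sets $A'$ used for site $j$ has measure at most $\mu_j$. Then at least $m$ sites are marked with probability at most $(e\sum_j\mu_j/m)^m$.*

*Proof.* While $j$ is undiscovered, let $F_j$ be the union of its test sets so far. Let $F'_j\subseteq F_j$ be the set of values for which it would already have been marked. Given the outcomes so far, $\xi_j$ has law $\gamma$ conditioned on the complement of $F_j$. Put
$$M_j=\frac{\mu_j-\gamma(F'_j)}{1-\gamma(F_j)}$$
until $j$ is discovered, and afterwards let $M_j$ be the indicator that $j$ is marked.

A test of $j$ preserves the conditional mean of $M_j$ and leaves the other $M_i$ unchanged. Hence $\prod_{j\in J}M_j$ is a nonnegative martingale for every set $J$. All sites of $J$ are therefore marked with probability at most $\prod_{j\in J}\mu_j$. Now sum over the sets $J$ of size $m$. ∎

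### C.2. Unions of half-spaces

**Lemma 4.** *Let $V$ be a finite set of unit vectors and let $y_\pm=(1+o(1))x$. Suppose that*
$$\gamma\Big(\max_{v\in V}\xi\cdot v>y_+\Big)\le e^{-(1-o(1))h}. \tag{C.1}$$
*For fixed $\eta\in(0,1]$ and large $L$, uniformly in $V$ and in unit vectors $u$,*
$$\gamma\big(\exists v\in V:\ \xi\cdot v\ge y_-,\ |(\xi-xv)\cdot u|>\eta x\big)\le e^{-(1+\eta^2/3)h}.$$

*Proof.* Put $\delta=\eta^2/20$, and let $V_0$ be a maximal $\delta$-separated subset of $V$. Each half-space $\{\xi\cdot v>y_+\}$ has measure $p=e^{-(1+o(1))h}$. For distinct $v,v'\in V_0$ we have $|v+v'|^2\le4-\delta^2$, so their half-spaces intersect in measure at most $e^{-(1+\delta^2/4-o(1))h}$. By Bonferroni's inequality, the union has measure at least $\frac12p\min\{|V_0|,\lfloor e^{\delta^2h/5}\rfloor\}$. Thus (C.1) implies $|V_0|\le e^{o(h)}$.

Fix $v_0\in V_0$ and put $G=\xi\cdot v_0$. Let $Y$ be the maximum of $\xi\cdot(v-(v\cdot v_0)v_0)$ over those $v\in V$ that are within $\delta$ of $v_0$. Then $Y$ is $\delta$-Lipschitz and independent of $G$. Let $\bar Y$ be its median. The event in (C.1) occurs whenever $Y\ge\bar Y$ and $(1-\delta^2/2)G>(y_+-\bar Y)_+$. So (C.1) forces $\bar Y\le\delta^2x$, and concentration gives $\gamma(Y>3\delta x)\le e^{-3h}$.

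Suppose that $Y\le3\delta x$ and that the event to be bounded occurs with some $v$ within $\delta$ of $v_0$. Then
$$G\ge(1-4\delta)x,\qquad |(\xi-xv_0)\cdot u|>(\eta-\delta)x.$$
These conditions define a union of two convex sets, on which
$$|\xi|^2=x^2+2x(G-x)+|\xi-xv_0|^2\ge(1+\eta^2/2)\,x^2.$$
A convex set at distance $r$ from the origin has measure at most $e^{-r^2/2}$. Summing over $v_0$ completes the proof. ∎

### C.3. Application to the walk

Condition on the chosen sites and on the $U_\ell$. Stop all testing if (9) fails, and perform no tests at $S_{T_\mu}$ or later when $T_\mu$ is finite. By (7),
$$\Omega\cap\{G>X(1+n^{-1/3})\}\subseteq\mathcal B(z)\subseteq\{G\ge X(1-n^{-1/3})\}. \tag{C.2}$$
At early trial $\ell$, the half-space on the right has measure at most $2p_\ell$.

First apply Lemma 3 with every early discovery marked. By (9), w.h.p. there are at most $nh^5$ early discoveries. As long as this bound holds, a trial chooses a discovered site with probability at most $nh^5/L$. Averaging over the chosen sites, the expected number of such early trials is $O(n/h^2)=o(k)$. This proves (a). Marking all discoveries shows in the same way that w.h.p. their total number is at most a deterministic $N_0=ne^{o(h)}$.

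Fix a small $\eta>0$. When site $i$ is discovered, the set $\mathcal U_i^M$ becomes known. For the first $N_0$ discoveries it is a union of at most $(2eN_0/Mk)^{Mk}=e^{o(n)}$ subspaces of dimension at most $Mk$. Its unit vectors therefore have an $\eta$-net with $e^{o(n)}$ points. Fix the position of $i$ in the order of discovery, and fix the label of a point $u$ in this net.

For (b), mark the later discoveries with $|\xi_j\cdot u|>(1+\eta)x$. We can then take $\sum_j\mu_j=2L\bar\Phi((1+\eta)x)\le ne^{-\eta h}$.

For (c), stop testing also when $|z|<(1-\epsilon_L)\rho$, and mark the later discoveries with $|g_j\cdot u|>2\eta x$. There are two kinds of tests.

* At an early trial we have $X\le(1+o(1))x$. A marked vector lies in the half-space on the right of (C.2). In addition, either $G$ exceeds the threshold of this half-space by $\eta x/2$, or the part of $\xi$ orthogonal to $z$ has projection of modulus at least $\eta x/2$ on $u$. The measure of these vectors is at most $6p_\ell e^{-\eta^2h/4}$.
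* At the later tests we have $|z_s|=(1+o(1))\rho$. Let $V$ be the set of the corresponding vectors $-\hat z_s$. Then (C.2) and the definition of $T_\mu$ give (C.1). By Lemma 4, the union of the marking sets has measure at most $e^{-(1+\eta^2/3)h}$.

So for both (b) and (c) we have $\sum_j\mu_j\le ne^{-ch}$ with $c=c(\eta)>0$. By Lemma 3, more than $\eta k$ sites are marked with probability at most $e^{-c\eta n/9}$. This allows a union bound over all $i$ and all net points.

By (R2), the marked sites contribute $O(\sqrt\eta\,\rho)$ to the sums in (12) and (13). The site $i$ itself contributes $O(\sqrt n)=o(\rho)$. The unmarked sites contribute at most $x|B|+\eta M\rho$ to (12), and at most $\eta M\rho$ to (13). Passing from the net to an arbitrary unit vector costs $O_M(\eta\rho)$, again by (R2). Since $\eta$ is arbitrary, (b) and (c) follow. ∎

## Appendix D. Proof of Proposition 2

We use spins $s_j=\pm1$ as in [7], so that
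$$z(s)=m+\tfrac12\sum_js_j\xi_j,\qquad m=Q+\tfrac12\sum_j\xi_j.$$
Almost surely there are no ties, and $s$ is a maximum if and only if $2s_j\xi_j\cdot z(s)<|\xi_j|^2$ for all $j$. We condition on $m$ throughout. W.h.p. $|m|$ and $|m-Q|$ are at most $\sqrt{nL}$. Define
$$D=(\pi L/2)^{-n/2}e^{-2|m|^2/L},\qquad e^{\Lambda_0}=2^LD\,\mathrm{vol}\{z\in\mathbb R^n:|z|\le n/2\}.$$
Stirling's formula gives $\Lambda_0=L\ln2-nh/2+O(n)$.

### D.1. One and two genotypes

Recall that $\alpha=n/L=e^{-h}$. Call $s$ *balanced* if $|\sum_js_j|\le\alpha^{1/3}L$. Call a pair $s,s'$ balanced if both members are balanced and $|s\cdot s'|\le\alpha^{1/3}L$. By Hoeffding's inequality, the unbalanced genotypes and pairs form fractions of at most $6e^{-n\alpha^{-1/3}/2}\le e^{-2nh^2}$. They are negligible in all the estimates below.

For a balanced pair, the phenotypes $(z,z')$ are jointly Gaussian. Their means are $m+O(\alpha^{1/3}\sqrt{nL})$, and their covariance is $\frac L4(I_2+O(\alpha^{1/3}))\otimes I_n$. On $|z|,|z'|\le n$, the densities of $z$ and of $(z,z')$ are therefore
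$$De^{O(n\alpha^{1/3})}\qquad\text{and}\qquad D^2e^{O(n\alpha^{1/3})}. \tag{D.1}$$

Let $J_y(s)$ be the event that $s_j\xi_j\cdot\hat z(s)\le y$ for all $j$, and put $\chi=n\alpha^{1/4}+1$. For $y\ge y_0$ and $|z|,|z'|\le n$, we claim that
$$\mathbb P(J_y(s)\mid z)=e^{-L\bar\Phi(y)+O(\chi)}, \tag{D.2}$$
$$\mathbb P(J_y(s)\cap J_y(s')\mid z,z')\le e^{-2L\bar\Phi(y)+O(\chi)}\quad\text{if }|\hat z\cdot\hat z'|\le\tfrac12. \tag{D.3}$$

Let $\Xi$ be the matrix with columns $\xi_j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^L$ onto the span of $(1,\dots,1)$, $s$ and, for (D.3), $s'$. The conditioning fixes $\Xi\Pi$, whose columns have length $O(\sqrt\alpha)$ by balance. We may write $\Xi=\Xi\Pi+\Gamma-\Gamma\Pi$ with a standard Gaussian matrix $\Gamma$, and then $\Gamma\Pi$ is independent of $\Xi$.

Except with probability $O(e^{-n})$, all entries of $\hat z^{\mathsf T}\Gamma\Pi$ and $\hat z'^{\mathsf T}\Gamma\Pi$ are $O(\sqrt\alpha)$. So we can replace the $\xi_j$ by the independent columns of $\Gamma$ if we shift $y$ by $O(\sqrt\alpha)$. This costs a factor of at most 2 in upper bounds, and an additive $O(e^{-n})$ in lower bounds. Since $L\bar\Phi(y)\le n/(2h)$, (D.2) follows. In (D.3), the two half-spaces forbidden to a column intersect in measure at most $\bar\Phi(2y/\sqrt3-o(1))\le\alpha^{4/3-o(1)}$. This changes the exponent by $O(\chi)$, as required.

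### D.2. Upper bounds

On (R1), a maximum with $X\in[y',y'+1/h]$ and $y'\le h+1$ satisfies $J_{y'+2/h}$. For $y'\ge y_0$ we have $L\bar\Phi(y'+2/h)=L\bar\Phi(y')+o(n/h)$. By (D.1) and (D.2), the expected number of such maxima is at most $e^{\Lambda(y')+o(n/h)}$. Cover $[y,y+1]$ by $O(h)$ such intervals. For $X\ge y+1$ use (D.1) alone, noting that $L\bar\Phi(y+1)=o(n/h)$.

The derivative $\Lambda'(y)=(Ly\phi(y)-n)/y$ is at most $o(n/y_0)$ on $[y_0,y_0+1/y_0]$, and it is negative beyond this interval. Hence $\Lambda(y')\le\Lambda(y)+o(n/h)$ for $y'\ge y\ge y_0$. Markov's inequality gives the upper bound in (22).

The bound on the number of genotypes with $|z|\le(1+\epsilon)\rho$ also follows from (D.1) and Markov's inequality. For larger phenotypes, note first that a balanced $s$ has $|z|>\alpha^{1/4}L$ with probability at most $e^{-cn/\sqrt\alpha}$. If $(1+\epsilon)\rho<|z|\le\alpha^{1/4}L$, then the argument for (D.2) applies with a shift of $O(\alpha^{1/4})$. It bounds the probability that $s$ is a maximum and (R1) holds by
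$$2\exp\big[-L\bar\Phi((1-\epsilon/2)x)\big]\le2\exp(-ne^{\epsilon h/2}).$$
Both probabilities are smaller than $e^{-2nh^2}$, and Markov's inequality applies again.

### D.3. Lower bound

We combine the second moment method with concentration, an idea due to Frieze [20]. A version for locally optimal configurations appears in [21], and the persistence of optima with a stability margin is used in [22].

Let $Z$ count the balanced $s$ that satisfy $J_y(s)$ and $|z(s)|\le r\equiv(1-h^{-2})n/(2y)$. By (D.1) and (D.2),
$$\ln\mathbb EZ=\Lambda(y)+o(n/h)\ge L\ln2-nh.$$
The pairs $(z,z')$ with $|\hat z\cdot\hat z'|>1/2$ occupy a fraction of at most $2e^{-n/8}$ of the product of two centred balls. So (D.1)–(D.3) give $\mathbb EZ^2\le(\mathbb EZ)^2e^{O(\chi)}$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-O(\chi)}$.

Put $\sigma^2=n/h^{12}$, so that $\chi=o(\sigma^2)$. Apply Gaussian concentration to the distance from the event $\{Z\ge\mathbb EZ/2\}$. W.h.p. there are vectors $\tilde\xi_j$, with the same $m$, such that
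$$Z(\tilde\xi)\ge\mathbb EZ/2,\qquad\sum_j|\xi_j-\tilde\xi_j|^2\le\sigma^2.$$
Let $\tilde z$ denote the phenotypes in this second landscape. By the bounded differences inequality [17], $|z(s)-\tilde z(s)|\le2\sigma\sqrt{nh}$ for all but a fraction $e^{-4nh}$ of the genotypes. This bound thus holds for at least $\mathbb EZ/4$ of the genotypes counted by $Z(\tilde\xi)$.

Let $s$ be one of them, and let $B$ be any set of $b=\lfloor n/h^6\rfloor$ sites. Put $v=\sum_{j\in B}s_j\xi_j$, and define $\tilde v$ likewise. Flipping $B$ changes the load by
$$|v|^2-2\tilde v\cdot\tilde z-2(v-\tilde v)\cdot\tilde z-2v\cdot(z-\tilde z).$$
By (R2), $|v|^2=nb(1+O(h^{-5/2}))$. By the definition of $Z$, $2\tilde v\cdot\tilde z\le nb(1-h^{-2})$. Since $|v-\tilde v|\le\sigma\sqrt b$, the last two terms are $O(nbh^{-5/2})$. The change is therefore positive.

It follows that the fittest genotype within distance $b$ of $s$ lies at distance less than $b$, so it is a local maximum. Its phenotype has length at most $r+2\sigma\sqrt{nh}\le n/(2y)$. Each maximum arises in this way from at most $(eL/b)^b=e^{O(n/h^5)}$ genotypes $s$. Hence $\ln\mathcal N(y)\ge\Lambda(y)-o(n/h)$. ∎
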